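# ON THE CONVERGENCE OF THE GRADIENT METHOD UNDER PARTIAL STRICT CONCAVITY¹

Claude

*Autonomous unpublished manuscript*

## 1. The Gradient Process for a Constrained Maximum.

Let $f, g_1,\dots,g_m$ be differentiable concave functions on $\mathbb R^n$. For a fixed, possibly empty, set of indices $N'$, write

$$X=\{x\in\mathbb R^n: x_i\ge 0,\ i\in N'\},\qquad Y=\{y\in\mathbb R^m: y_j\ge 0,\ j=1,\dots,m\}.$$

By a *maximizing point* we mean a solution of the problem,

$$\text{maximize } f(x) \text{ over } X \text{ subject to } g_j(x)\ge 0,\quad j=1,\dots,m. \tag{1}$$

Its Lagrangian expression is $\phi(x,y)=f(x)+y\cdot g(x)$. We assume throughout that there are a maximizing point $\hat x$ and a vector $\bar y\in Y$ with

$$\phi(x,\bar y)\le f(\hat x)\quad\text{for all } x\in X. \tag{2}$$

This says exactly that $(\hat x,\bar y)$ is a saddle-point of $\phi$ over $X,Y$. By the Kuhn–Tucker theorem [2], every maximizing point has such a $\bar y$ under the Constraint Qualification, which is a standing assumption of Arrow and Hurwicz [1].

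The *gradient process* is the system,

$$
\begin{aligned}
\dot x_i&=\begin{cases}0&\text{if } i\in N',\ x_i=0,\ \partial\phi/\partial x_i<0,\\ \partial\phi/\partial x_i&\text{otherwise,}\end{cases}\\[4pt]
\dot y_j&=\begin{cases}0&\text{if } y_j=0,\ g_j(x)>0,\\ -g_j(x)&\text{otherwise.}\end{cases}
\end{aligned}\tag{3}
$$

A *solution* is a locally absolutely continuous path in $X\times Y$, defined for $t\ge0$, which satisfies (3) almost everywhere. Its initial position is arbitrary.²

Whenever (3) holds, we have, for all $u\in X$ and $v\in Y$,

$$(x-u)\cdot\dot x\ \le\ (x-u)\cdot\phi_x\ \le\ \phi(x,y)-\phi(u,y), \tag{4.1}$$

$$(y-v)\cdot\dot y\ \le\ -(y-v)\cdot g(x)\ =\ \phi(x,v)-\phi(x,y), \tag{4.2}$$

$$\dot y_j\ \ge\ -g_j(x). \tag{4.3}$$

Indeed, the boundary rule only raises a negative velocity to zero, and it does so only in a coordinate where $x_i-u_i\le 0$ (resp. $y_j-v_j\le 0$). The last inequality in (4.1) is the concavity of $\phi$ in $x$.

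---

¹ This note gives a short direct proof of Theorems A and B of [1]. The hypotheses are those of [1], except that differentiability replaces analyticity. Section 5 also removes the assumption that the maximizing point is unique.

² The theorems concern every solution, and their proofs use no existence theory. Solutions do exist. By Henry's theorem [3], a bounded continuous vector field, projected on the tangent cones of a closed convex set, has a solution for $t\ge0$ from each point of the set. Multiply the field $(\phi_x,-g)$ by a continuous non-negative function of compact support which equals 1 on the ball $D\le D(0)$, with $D$ as in section 3. Then (4.1) and (4.2), with $u=\hat x$ and $v=\bar y$, give $\dot D\le0$ by (2). The resulting path therefore stays in that ball and solves (3).

## 2. Earlier Proofs of Convergence.

Concavity alone does not make $x(t)$ converge, since in linear problems the process can oscillate forever. Uzawa showed that strict concavity of $\phi$ in $x$ is sufficient (see [1], sections 3–5). To reach the linear case, Arrow and Hurwicz placed the curvature in the constraints. Their Theorems A and B are announced in [1] with the indication that the distance to a saddle-point decreases. The detailed treatment of the process is in [4], Chapters 6–8.

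The difficulty is that the derivative of this distance can vanish when $x$ is not a maximizing point. Later proofs meet it with an invariance principle, which requires care because (3) is discontinuous. Feijer and Paganini [5] treated the process, including the modification of the constraints, by such a principle for hybrid automata. Cherukuri, Mallada and Cortés [6] showed that a hypothesis of that principle can fail. For strictly concave $f$, they established uniqueness of solutions, continuous dependence on the initial position, and invariance of limit sets, and then applied a principle for discontinuous systems. The same route is followed for other Lagrangian expressions in [7] and [8]. The closest later work is that of Holding and Lestas [9]. For twice continuously differentiable functions, they show that the motion on the limit set consists of isometries and obeys linear differential equations, and they deduce the convergence of modified processes from this.

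The proof below follows a single solution. It requires neither uniqueness of solutions, nor continuous dependence, nor an invariance principle, nor any study of the motion on a limit set. It rests on the fact that a violated constraint raises its own multiplier, and the raised multiplier then forces the distance down.

Several ingredients are borrowed. The distance function and the reduction of Theorem B to Theorem A are from [1]. The use of bounded speed to turn a visit into a stay of fixed length is the argument of Barbălat's lemma [10]. The appeal to a second quantity which moves when the first is stationary goes back to Matrosov [11]. What I have not found elsewhere is the midpoint estimate (8) below and its combination with (4.3), which together take the place of the invariance argument.

## 3. The Partially Strictly Concave Case: Global Convergence.

**Definition** ([1]). A concave function is *partially strictly concave* if it is not linear on any segment joining a point where it vanishes to a point where it does not.³

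**Theorem A.** *Let $f$ be concave and each $g_j$ partially strictly concave, let these functions be differentiable, and suppose (2) holds. Then every solution of (3) is bounded, and every limit point of $x(t)$ as $t\to\infty$ is a maximizing point. In particular, if $\hat x$ is the only maximizing point, then $x(t)\to\hat x$.*

*Proof.* (a) *Two continuous functions.* For $x\in X$, let $\tilde x=\tfrac12(x+\hat x)$, which also lies in $X$, and put

$$a_j(x)=2g_j(\tilde x)-g_j(x),\qquad s(x)=f(\hat x)-\phi(x,\bar y).$$

Concavity gives $a_j(x)\ge g_j(\hat x)\ge0$. If $a_j(x)=0$, then $g_j(\hat x)=0$, and on the segment from $x$ to $\hat x$ the concave function $g_j$ meets its chord at the midpoint. It is therefore linear on that segment, and the Definition forces $g_j(x)=0$. Thus,

$$a_j(x)\ge0,\quad\text{and}\quad a_j(x)>0\ \text{ if } g_j(x)\ne0. \tag{5}$$

Since $2f(\tilde x)-f(x)\ge f(\hat x)$, we also have,

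$$2\phi(\tilde x,y)-\phi(x,y)\ \ge\ f(\hat x)+y\cdot a(x). \tag{6}$$

Taking $y=\bar y$ and applying (2) at $\tilde x$, we obtain $s(x)\ge\bar y\cdot a(x)\ge0$. So if $s(x)=0$, then $\bar y\cdot g(x)=0$ by (5), and hence $f(x)=f(\hat x)$. Consequently,

$$\text{if } x\in X \text{ is not a maximizing point, then } s(x)>0 \text{ or some } g_j(x)<0. \tag{7}$$

(b) *The distance.* Along a solution, let $D=|x-\hat x|^2+|y-\bar y|^2$. Apply (4.1) with $u=\tilde x$, (4.2) with $v=\bar y$, and then (6). For almost all $t$,

$$
\begin{aligned}
\tfrac12\dot D&=2(x-\tilde x)\cdot\dot x+(y-\bar y)\cdot\dot y\\
&\le\phi(x,\bar y)+\phi(x,y)-2\phi(\tilde x,y)\\
&\le-s(x)-y\cdot a(x)\ \le\ 0.
\end{aligned}\tag{8}
$$

Hence $D$ has a limit and the solution is bounded. So is the speed, since $|\dot x|\le|\phi_x|$.⁴

(c) *The limit points.* Suppose that $t_k\to\infty$ and $x(t_k)$ tends to a point which is not maximizing. By (7), (5) and continuity, there are $\varepsilon>0$ and a neighborhood of that point in $X$ on which one of the following holds throughout:

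$$\text{(i)}\ \ s\ge\varepsilon;\qquad\qquad\text{(ii)}\ \ g_j\le-\varepsilon\ \text{ and }\ a_j\ge\varepsilon,\ \text{ for one fixed } j.$$

As the speed is bounded, there is a $\delta>0$ such that $x(t)$ stays in this neighborhood during $[t_k,t_k+\delta]$ for all large $k$.

In case (i), (8) shows that $D$ falls by at least $2\varepsilon\delta$ over each such interval. In case (ii), (4.3) gives $y_j(t_k+\tau)\ge\varepsilon\tau$ for $0\le\tau\le\delta$, so (8) shows that $D$ falls by at least $2\int_0^\delta\varepsilon^2\tau\,d\tau=\varepsilon^2\delta^2$. Either conclusion contradicts the convergence of $D$. ∎

---

³ Concavity is part of the notion, which [1] introduces as intermediate between concavity and strict concavity. As there, a linear function may have a constant term.

⁴ The gradient of a concave function $h$ on $\mathbb R^n$ is bounded on bounded sets, because the tangent inequality gives $|h_x(x)|\le\max_{|u|=1}[h(x)-h(x+u)]$. The convergence proofs use no other property of gradients than the tangent inequality. They therefore apply also to non-differentiable concave functions, if $\phi_x$ in (3) is read as any supergradient.

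## 4. The Concave and Linear Cases: Global Convergence.

A non-constant linear constraint is not partially strictly concave. It can, however, be replaced by an equivalent constraint which is.

**Definition** ([1]). Given strictly increasing functions $\rho_j$ on the real line with $\rho_j(0)=0$, the *$\rho$-modified Lagrangian expression* is

$$f(x)+\sum_j y_jG_j(x),\qquad G_j(x)=\rho_j[g_j(x)].$$

Its gradient process is (3) with $G_j$ in place of $g_j$. The $G_j$ are understood to be differentiable, so that the process is defined.

**Theorem B.** *Let $f$ and the $g_j$ be concave and differentiable, suppose (2) holds, and let each $\rho_j$ be strictly concave. Then the conclusions of Theorem A hold for the gradient process of the $\rho$-modified Lagrangian expression. In particular, if $\hat x$ is the only maximizing point, then $x(t)\to\hat x$.*

*Proof.* We verify the hypotheses of Theorem A for $f$ and the $G_j$. Each $G_j$ is concave, being an increasing concave function of a concave function. It has the same sign as $g_j$, so the maximizing points are unchanged.

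If $G_j(x^1)\ne0=G_j(x^2)$, then $w=g_j(x^1)\ne0=g_j(x^2)$, and

$$G_j\!\left(\frac{x^1+x^2}{2}\right)\ \ge\ \rho_j\!\left(\frac w2\right)\ >\ \frac{\rho_j(w)}2\ =\ \frac{G_j(x^1)+G_j(x^2)}2 .$$

Hence $G_j$ is partially strictly concave.

Finally, $\rho_j$ has a supporting line at the origin: $\rho_j(w)\le c_jw$ for all $w$, where $c_j\ge\rho_j(1)>0$. Therefore, for $x\in X$,

$$f(x)+\sum_j(\bar y_j/c_j)\,G_j(x)\ \le\ \phi(x,\bar y)\ \le\ f(\hat x),$$

which is (2) for the modified problem. ∎

This completes the proof of the two theorems of [1].

## 5. Multiple Maxima and Convergence of the Multipliers.

For ease of exposition, [1] considers only a unique maximizing point, and its theorems make no assertion about $y(t)$. A few more lines remove both limitations. The first step below is Opial's argument [12], and the last is the usual one, as in [6].

**Theorem C.** *Under the hypotheses of Theorem A or of Theorem B, whether or not the maximizing point is unique, every solution $(x(t),y(t))$ converges to a saddle-point of the Lagrangian expression which defines the process.*

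*Proof.* By section 4 it suffices to consider the setting of Theorem A. Let $x^1,x^2$ be limit points of $x(t)$. Both are maximizing points, so each may serve as $\hat x$ in (2), with the same $\bar y$. The two corresponding distance functions converge, and so does their difference,

$$|x(t)-x^1|^2-|x(t)-x^2|^2 .$$

This difference has both $-|x^1-x^2|^2$ and $|x^1-x^2|^2$ as limit points, so $x^1=x^2$. Thus $x(t)$ converges, and we take its limit as $\hat x$.

If $g_j(\hat x)>0$, then for large $t$ the multiplier $y_j$, while positive, decreases at a rate bounded away from zero. It therefore vanishes from some time on. If $g_j(\hat x)=0$, then $|\dot y_j|\le|g_j(x)|\to0$. Now choose $t_k\to\infty$ so that $y(t_k)$ converges, say to $y^*$. It follows that $y^*\cdot g(\hat x)=0$, and that $(x,y)\to(\hat x,y^*)$ uniformly on the intervals $[t_k,t_k+1]$.

Fix $u\in X$ and integrate (4.1) over these intervals. The left side gives the increment of $\frac12|x-u|^2$, which tends to zero. Hence,

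$$\phi(u,y^*)\le\phi(\hat x,y^*)=f(\hat x).$$

So $y^*$ may serve as $\bar y$ in (2). By (8), the distance from the solution to $(\hat x,y^*)$ is non-increasing. Since it tends to zero along the $t_k$, it tends to zero. ∎

In a linear programming problem which has an optimum, (2) follows from the duality theorem. Theorem C therefore applies to the modified process for every such problem, degenerate or not.

## 6. Remarks on Computations.

Two modifying functions are proposed in [1], each with a parameter $\eta>0$. The function $1-e^{-\eta w}$ falls directly under Theorem B. The function $1-(1-w)^{1+\eta}$, used in Marschak's computations, is increasing and strictly concave for $w\le1$. He accordingly checked that $g_j(x)\le 1$ along the path.

The same proof covers this case. Define

$$\rho(w)=1-\bigl[\max(1-w,\,0)\bigr]^{1+\eta}.$$

Section 4 used only that $\rho$ is concave and non-decreasing, has the sign of $w$, and satisfies $\rho(w/2)>\rho(w)/2$ for $w\ne0$. The present $\rho$ is differentiable and has all these properties. The last follows from strict concavity when $w\le1$, and from $\rho(w/2)\ge\rho(1/2)>1/2$ when $w>1$. The conclusions of Theorems B and C therefore hold for it, from any initial position. A solution for the untruncated function which passes Marschak's check at all times is also a solution for this $\rho$, and so converges.

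These statements concern the differential equations. No rate of convergence is claimed, nor the convergence of any finite difference approximation.
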